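# A short proof of the spectral radius condition for convergence of Loopy Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mooij and Kappen showed that Loopy Belief Propagation converges to a unique fixed point whenever a certain matrix of interaction strengths has spectral radius below one. We give a short, self-contained proof, for arbitrary factor graphs and with the same matrix. The proof uses no derivatives and no contraction theorem, and it extends to factors containing zeros.

## 1 Introduction

Loopy Belief Propagation (LBP) estimates the marginals of a graphical model by iterating local message updates. On a graph with cycles the iteration may oscillate, or its limit may depend on where it starts. A standard criterion that excludes both possibilities is the spectral radius condition of Mooij and Kappen [1, Thm. 4.2].

Their proof, completed in [2], passes to logarithms of messages, constructs norms on quotient spaces and bounds the Jacobian of the update, which leads to a nested extremal problem. One can instead appeal to Birkhoff's contraction theorem, but this moves the extremal problem into the proof of that theorem.

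In this work we compare two messages by asking how differently they can make us predict an event, once both are combined with the same additional evidence. With this definition, the contraction property is an exchange of two finite sums, and the constant of [1] comes from the inequality of arithmetic and geometric means. The complete proof occupies Sections 4.1 and 4.2. Its relation to earlier work is described in Section 5.1.

## 2 Background

### 2.1 Factor graphs

We keep the notation of [1]. Let $V$ be a finite set, and for $i\in V$ let $x_i$ range over a finite set $\mathcal X_i$. Given a family $\mathcal I$ of subsets of $V$, consider the distribution

$$P(x)=\frac1Z\prod_{I\in\mathcal I}\psi^I(x_I),$$

where $x_I=(x_i)_{i\in I}$. The *factors* $\psi^I$ are positive, except in Section 4.3. The factor graph has an edge $I\to i$ whenever $i\in I$, and we put $N_i:=\{I\in\mathcal I: i\in I\}$.

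### 2.2 The LBP update

A *message vector* $\mu$ assigns to each edge $I\to i$ a positive probability distribution $\mu^{I\to i}$ on $\mathcal X_i$. The parallel LBP update is the mapping $f$ given by

$$f(\mu)^{I\to i}(x_i)\;\propto\;\sum_{x_{I\setminus i}}\psi^I(x_I)\prod_{j\in I\setminus i}\ \prod_{J\in N_j\setminus I}\mu^{J\to j}(x_j),\tag{1}$$

normalized to sum to one. We write $f^n$ for its $n$th iterate.

## 3 An example: binary variables with pairwise interactions

This section motivates our choice of distance; the proof does not depend on it.

Let $x_i=\pm1$, and consider two messages proportional to $e^{ax_i}$ and $e^{bx_i}$. Multiply both by the same evidence $e^{\theta x_i}$ and normalize. In the worst case, the resulting probabilities of $x_i=1$ differ by

$$\sup_\theta\tfrac12\,|\tanh(a+\theta)-\tanh(b+\theta)|=\sup_\theta\frac{\sinh|a-b|}{\cosh(a+b+2\theta)+\cosh(a-b)}=\tanh\frac{|a-b|}2 .$$

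Now take the factor $\exp(J_{ij}x_ix_j)$. If $x_j$ is clamped to $\pm1$, the factor sends the message $e^{\pm J_{ij}x_i}$. The worst-case difference between these two messages is $\tanh|J_{ij}|$, which is exactly the matrix entry in [1, Cor. 3.2].

So the strength of an interaction is itself a distance between messages, namely those obtained by clamping an input. Every other outgoing message is a mixture of these. We will use the same two observations for general factors.

## 4 General case

### 4.1 A distance between messages

For a positive function $u$ on a finite set $X$, denote the $u$-weighted average of $\varphi:X\to\mathbb R$ by

$$\langle\varphi\rangle_u:=\frac{\sum_\alpha\varphi(\alpha)u(\alpha)}{\sum_\alpha u(\alpha)} .$$

For positive $u,v$ define

$$d(u,v):=\sup_{h>0}\ \sup_{0\le\varphi\le1}\big(\langle\varphi\rangle_{hu}-\langle\varphi\rangle_{hv}\big),\tag{2}$$

where $h$ and $\varphi$ are functions on $X$ and products are pointwise. One may think of $h$ as the evidence and of $\varphi$ as the event.

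The function $d$ is symmetric (replace $\varphi$ by $1-\varphi$), takes values in $[0,1]$, satisfies the triangle inequality, and does not change when either argument is rescaled. For probability distributions, taking $h=1$ and $\varphi$ an indicator gives $|u(\alpha)-v(\alpha)|\le d(u,v)$. Finally, if the values of $\Phi$ lie in an interval of length $L$, then $\Phi=c+L\varphi$ with $c$ constant and $0\le\varphi\le1$. Hence, for all $h>0$,

$$\langle\Phi\rangle_{hu}-\langle\Phi\rangle_{hv}\le L\,d(u,v).\tag{3}$$

**Lemma 4.1** *Let $(k_\beta)_{\beta\in Y}$ be finitely many positive functions on $X$, with $d(k_\beta,k_{\beta'})\le L$ for all $\beta,\beta'$. For positive $u$ on $Y$, write $Ku:=\sum_\beta u(\beta)k_\beta$. Then $d(Ku,Kv)\le L\,d(u,v)$.*

**Proof.** Fix $h$ and $\varphi$ as in (2). Put $H(\beta):=\sum_\alpha h(\alpha)k_\beta(\alpha)$ and $\Phi(\beta):=\langle\varphi\rangle_{hk_\beta}$. Exchanging the sums over $\alpha$ and $\beta$ gives

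$$\langle\varphi\rangle_{h\,Ku}=\frac{\sum_\beta\Phi(\beta)H(\beta)u(\beta)}{\sum_\beta H(\beta)u(\beta)}=\langle\Phi\rangle_{Hu},$$

and likewise for $v$. By hypothesis, any two values of $\Phi$ differ by at most $L$. Now apply (3). □

**Lemma 4.2** *Let $\kappa\ge1$. If $u(\alpha)v(\alpha')\le\kappa^2\,u(\alpha')v(\alpha)$ for all $\alpha,\alpha'$, then $d(u,v)\le\frac{\kappa-1}{\kappa+1}$.*

**Proof.** Fix $h$ and $\varphi$ as in (2), and put

$$p:=\langle\varphi\rangle_{hu},\qquad q:=\langle\varphi\rangle_{hv},\qquad s:=\sqrt{p(1-q)},\qquad t:=\sqrt{q(1-p)} .$$

Multiply the hypothesis by $h(\alpha)\varphi(\alpha)\,h(\alpha')(1-\varphi(\alpha'))$ and sum over $\alpha,\alpha'$. This gives $s^2\le\kappa^2t^2$, or equivalently $s-t\le\frac{\kappa-1}{\kappa+1}(s+t)$. By the inequality of arithmetic and geometric means, $s+t\le\frac{p+1-q}2+\frac{q+1-p}2=1$. Therefore

$$p-q=s^2-t^2\le\frac{\kappa-1}{\kappa+1}(s+t)^2\le\frac{\kappa-1}{\kappa+1}.\qquad\square$$

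### 4.2 Application to LBP

For distinct $i,j\in I$, abbreviate $\psi^I(x_i=\alpha,\,x_j=\beta,\,x_{I\setminus\{i,j\}}=\gamma)$ to $\psi^I_{\alpha\beta\gamma}$. Let $\kappa\ge1$ be the least number such that

$$\psi^I_{\alpha\beta\gamma}\,\psi^I_{\alpha'\beta'\gamma'}\le\kappa^2\,\psi^I_{\alpha'\beta\gamma}\,\psi^I_{\alpha\beta'\gamma'}\qquad\text{for all }\alpha,\alpha',\gamma,\gamma'\text{ and all }\beta\ne\beta'.\tag{4}$$

The interaction strength of [1, Eq. (17)] is then¹

$$N(\psi^I,i,j):=\tanh\big(\tfrac14\log\kappa^2\big)=\frac{\kappa-1}{\kappa+1},$$

and the matrix of [1, Eq. (19)] is

$$A_{I\to i,\,J\to j}:=\begin{cases}N(\psi^I,i,j)&\text{if }j\in I\setminus i\text{ and }J\in N_j\setminus I,\\[2pt]0&\text{otherwise.}\end{cases}\tag{5}$$

> ¹ In [1], $\kappa^2$ appears as the largest ratio of the two products in (4), over $\alpha\ne\alpha'$ and $\beta\neq\beta'$. This is the same number: the ratio equals $1$ for $\alpha=\alpha'$, and its maximum is at least $1$ because exchanging $\alpha$ and $\alpha'$ inverts it.

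Let $D(\mu,\nu)$ be the vector with entries $d(\mu^{I\to i},\nu^{I\to i})$, and let $\mathbf 1$ be the all-ones vector. Inequalities between vectors are entrywise.

**Lemma 4.3** *For all message vectors $\mu,\nu$ we have $D(f(\mu),f(\nu))\le A\,D(\mu,\nu)$.*

**Proof.** We can turn $\mu$ into $\nu$ one message at a time. By the triangle inequality, it therefore suffices to treat the case where they differ on a single edge $J\to j$.

Fix $I\to i$. If $\mu^{J\to j}$ does not occur in (1), then $f(\mu)^{I\to i}=f(\nu)^{I\to i}$. Otherwise $j\in I\setminus i$ and $J\in N_j\setminus I$, and it occurs exactly once. Let $w_{\beta\gamma}$ be the product of the other messages in (1), and put

$$k_\beta(\alpha):=\sum_\gamma\psi^I_{\alpha\beta\gamma}w_{\beta\gamma}.$$

Then $f(\mu)^{I\to i}\propto K\mu^{J\to j}$ and $f(\nu)^{I\to i}\propto K\nu^{J\to j}$. For $\beta\ne\beta'$, multiplying (4) by $w_{\beta\gamma}w_{\beta'\gamma'}$ and summing over $\gamma,\gamma'$ gives

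$$k_\beta(\alpha)\,k_{\beta'}(\alpha')\le\kappa^2\,k_\beta(\alpha')\,k_{\beta'}(\alpha).$$

So $d(k_\beta,k_{\beta'})\le N(\psi^I,i,j)$ by Lemma 4.2, and Lemma 4.1 gives the claim. □

This yields the theorem of Mooij and Kappen, together with an error bound that does not involve the initial messages.

**Theorem 4.1** *If the matrix (5) has spectral radius $\rho(A)<1$, then $f$ has exactly one fixed point $\mu_\infty$, and $f^n(\mu)\to\mu_\infty$ for every message vector $\mu$. Moreover,*

$$\big|f^n(\mu)^{I\to i}(x_i)-\mu_\infty^{I\to i}(x_i)\big|\le(A^n\mathbf 1)_{I\to i}.$$

**Proof.** Since $A$ is nonnegative and $d\le1$, Lemma 4.3 gives

$$D(f^n(\mu),f^n(\nu))\le A^n\mathbf 1\qquad\text{for all }\mu,\nu.\tag{6}$$

The right-hand side tends to zero because $\rho(A)<1$. Fix $\nu$ and take $\mu=f^m(\nu)$, with $m$ arbitrary. Then (6) shows that every coordinate of $f^n(\nu)$ is a Cauchy sequence. Call the limit $\mu_\infty$.

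By (1), each entry of an updated message on $I\to i$ is at least $\min\psi^I/(|\mathcal X_i|\max\psi^I)$. Thus $\mu_\infty$ is positive, and it is a fixed point by continuity of $f$. Taking $\nu=\mu_\infty$ in (6) gives the error bound, which implies convergence from every $\mu$ and hence uniqueness. □

The other convergence criteria of [1] follow. The $\ell_1$ condition [1, Thm. 4.1] says that all column sums of $A$ are less than one, which forces $\rho(A)<1$. The binary criteria [1, Cors. 3.1 and 3.2] are the case $\kappa=e^{2|J_{ij}|}$.

### 4.3 Factors containing zeros

It was conjectured in [1, Sec. 5.3] that positivity of the factors is unnecessary, and [2] proves this under additional conditions. Because $d$ is bounded, our argument needs only that $P$ is well defined.

Let the factors be nonnegative, and allow messages to have zero entries. Define $A$ as before, with $N(\psi^I,i,j):=1$ if no finite $\kappa$ satisfies (4). The update $f(\mu)$ is defined when none of the right-hand sides of (1) vanishes identically. Call $\mu$ *admissible* if $f^n(\mu)$ is defined for all $n$.

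**Theorem 4.2** *Suppose that $Z>0$ and $\rho(A)<1$. Then every positive message vector is admissible, $f$ has exactly one fixed point $\mu_\infty$, and $f^n(\mu)\to\mu_\infty$ for every admissible $\mu$.*

**Proof.** Choose $x^*$ with $P(x^*)>0$. If every $\mu^{I\to i}$ is positive at $x_i^*$, then $f(\mu)$ is defined and has the same property. Hence positive message vectors are admissible.

Definition (2), its listed properties and Lemma 4.2 apply unchanged to nonzero nonnegative functions. Lemma 4.1 holds whenever $Ku,Kv\ne0$, with its hypothesis required only for the nonzero $k_\beta$. Indeed, if $k_\beta=0$ then $H(\beta)=0$, and we let $\Phi(\beta)$ be any of the values of $\Phi$ already defined. We then apply (3) with $H+\varepsilon$ and let $\varepsilon\to0$.

Suppose that $f(\mu)$ is defined and that $\nu$ is positive wherever $\mu$ is. Then $f$ is defined at all the intermediate vectors in the proof of Lemma 4.3, so that proof applies. (If no finite $\kappa$ exists, use $d\le1$ in place of Lemma 4.2.) Moreover, $f(\nu)$ is positive wherever $f(\mu)$ is. By induction, (6) holds for admissible $\mu$ and positive $\nu$.

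Fix a positive $\nu$. As before, taking $\mu=f^m(\nu)$ shows that $f^n(\nu)$ has a limit $\mu_\infty$. Since $d$ is a supremum of continuous functions, letting $m\to\infty$ gives $D(\mu_\infty,f^n(\nu))\le A^n\mathbf 1$. For large $n$ all these distances are less than one. However, $d(u,v)=1$ whenever $u(\alpha)=0<v(\alpha)$ for some $\alpha$, as one sees by letting $h(\alpha)\to\infty$. So every $\mu_\infty^{I\to i}$ is positive at $x_i^*$.

It follows that $f$ is defined and continuous at $\mu_\infty$, which is therefore a fixed point. By (6), the iterates of every admissible $\mu$ converge to $\mu_\infty$. Every fixed point is admissible, so there is no other. □

## 5 Discussion and conclusions

### 5.1 Comparison with earlier proofs

Tatikonda and Jordan [3] derived convergence of LBP from uniqueness of the Gibbs measure on the computation tree. For pairwise interactions, Ihler, Fisher and Willsky [4] independently obtained a criterion equivalent to that of [1]. Up to normalization, the logarithmic dynamic range in [4] and the local quotient norm in [1, 2] both measure Hilbert's projective distance

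$$d_H(u,v)=\max_{\alpha,\alpha'}\log\frac{u(\alpha)v(\alpha')}{u(\alpha')v(\alpha)} .$$

The constant $N$ has the form of Birkhoff's contraction coefficient for this distance [5]. Carli [6] applied Birkhoff's theory to LBP on a single loop.

The shortest earlier route to Theorem 4.1 that we know is to adapt the theory of positive multilinear maps of Gautier and Tudisco [7]. They change one argument at a time, bound cross ratios by summation, and finish with a fixed point theorem for Lipschitz matrices in the tradition of Perov. The first two steps also appear in our Lemma 4.3 (compare [7, Thm. 3.4 and Lemma 5.1]). Their main estimate, however, is Birkhoff's theorem, whose proof must be added to make the argument complete.

Recent elementary proofs of Birkhoff's theorem are of two kinds. One reduces the problem to a rational function of one variable and finds its extremum by differentiation [8, 9]. The other linearizes in logarithmic coordinates and bounds the total variation distance between rows of the Jacobian [10, Sec. 9.4], which is close to the method of [1, 2]. Gaubert and Qu [11] discuss this link between Hilbert's metric and Dobrushin's coefficient, following Nussbaum.

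Our distance is a known one in a different form: $d=\tanh(d_H/4)$. Lemma 4.2 gives one inequality. The other follows from Section 3 on concentrating $h$ at a pair $\alpha,\alpha'$ that attains $d_H$. Cohen and Fausti [8] studied $\tanh(d_H/4)$, and through this identity Lemmas 4.1 and 4.2 become finite versions of their Theorems 2.6 and 5.1. We therefore claim no novelty for the statements of these lemmas. The averaging argument in Lemma 4.1 is the classical one for Dobrushin's coefficient [12], applied after reweighting, and is related to Hopf's oscillation inequality [13]. That $d_H$ controls changes of belief under arbitrary evidence was emphasized by Chan and Darwiche [14].

What we have not found in earlier work is the use of (2) as the definition, and this is the source of the simplification. Reweighting the output of a factor amounts to reweighting its input, so a supremum over all reweightings passes directly through the update. Nothing has to be linearized, reduced to two states or optimized, and the identity with $\tanh(d_H/4)$ is never needed. Since $d\le1$ and $d$ dominates differences of probabilities, the fixed point comes from Cauchy's criterion for real numbers.

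### 5.2 Open questions

The supremum in (2) includes evidence that the rest of the network could never supply. For binary pairwise models, [2] improves the criterion by taking local evidence into account. It would be interesting to know whether restricting $h$ to a smaller family, stable under the passage from $h$ to $H$ in Lemma 4.1, gives an efficiently computable improvement for general factor graphs.

Lemma 4.3 relies on the unnormalized update being linear in each incoming message. This fails for variants that divide by messages or raise them to fractional powers, and we do not know whether they admit an equally direct analysis.

## References

[1] J. M. Mooij and H. J. Kappen. Sufficient conditions for convergence of Loopy Belief Propagation. In *Proc. UAI*, 2005. arXiv:1207.1405.

[2] J. M. Mooij and H. J. Kappen. Sufficient conditions for convergence of the Sum-Product Algorithm. *IEEE Trans. Inform. Theory* 53, 2007. arXiv:cs/0504030.

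[3] S. C. Tatikonda and M. I. Jordan. Loopy belief propagation and Gibbs measures. In *Proc. UAI*, 2002. arXiv:1301.0605.

[4] A. T. Ihler, J. W. Fisher III and A. S. Willsky. Loopy belief propagation: convergence and effects of message errors. *J. Mach. Learn. Res.* 6, 2005.

[5] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85, 1957.

[6] F. P. Carli. Modeling and estimation of discrete-time reciprocal processes via probabilistic graphical models. arXiv:1603.04419.

[7] A. Gautier and F. Tudisco. The contractivity of cone-preserving multilinear mappings. *Nonlinearity* 32, 2019. arXiv:1808.04180.

[8] S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413.

[9] E. Kritchevski. Alignment in products of positive matrices and Birkhoff's contraction formula: an elementary direct derivation. arXiv:2512.10872.

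[10] G. Peyré. Optimal transport for machine learners. arXiv:2505.06589.

[11] S. Gaubert and Z. Qu. Dobrushin's ergodicity coefficient for Markov operators on cones. arXiv:1307.4649.

[12] R. L. Dobrushin. Central limit theorem for nonstationary Markov chains I. *Theory Probab. Appl.* 1, 1956.

[13] E. Hopf. An inequality for positive linear integral operators. *J. Math. Mech.* 12, 1963.

[14] H. Chan and A. Darwiche. A distance measure for bounding probabilistic belief change. *Int. J. Approx. Reason.* 38, 2005.
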